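# Choke Points without Linearity: When Discrete Variables Constrain Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The tetrad representation theorem ties constraints on correlations to choke points in the graph of a linear model. We study recursive models with independent errors and arbitrary equations, in which the variables of a set $F$ take a bounded number of values and the others are unrestricted. A graphical condition, checkable in polynomial time, decides whether the correlations between functions of two sets of variables are constrained at all. When it holds, the squared canonical correlations sum to at most $N-1$, where $N$ is the product of the numbers of values in $F$. When it fails, every covariance matrix occurs. For a single variable, the condition is that it be a choke point.

For several sets, we consider average correlations in the limit of many uncorrelated functions per set. With a large enough fixed bound on $F$, the attainable matrices are exactly those of a linear factor model read off the graph. Finally, we reduce the recognition of limits of entropy functions, which Yashfe has shown to be undecidable, to finding the growth rate of the best two-set bound.

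## 1 Introduction

A *recursive structural model* on a directed acyclic graph expresses each variable as a measurable function of its parents and an error. The errors are independent, and we may take them uniform on $[0,1]$. Variables may be measured or latent, discrete or continuous. A *score* on a set $I$ of variables is a real function of those variables with finite positive variance. A *battery* of size $n$ on $I$ consists of $n$ uncorrelated scores with mean zero and variance one.

For scores $f_1,f_2$ on $I$ and $g_1,g_2$ on $J$, the *tetrad difference* is
$$\rho(f_1,g_1)\rho(f_2,g_2)-\rho(f_1,g_2)\rho(f_2,g_1).$$
When the equations and scores are linear, the graph forces all these differences to vanish exactly when it has a choke point between $I$ and $J$. Spirtes, Glymour, and Scheines (1993) proved this for pairs, and Shafer, Kogan, and Spirtes (1993, 1995) for sets. Sullivant, Talaska, and Draisma (2010) extended it to larger determinants by means of trek separation.

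Less is known without linearity. Spirtes (2013) needs linearity only below the choke points, and Danks and Glymour (2001) study trek rules for binary variables. The rank constraints of Chen et al. (2024) and Li et al. (2026) need d-separation, which a choke point need not provide. Evans (2012) and Finkelstein et al. (2021) derive inequalities, including bounds on mutual information, from discrete variables that meet every trek. But bounded mutual information is compatible with any number of perfect correlations. Kela et al. (2020) constrain covariances when groups of variables have no common ancestor.

In this paper, we determine when discrete variables constrain correlations. The answer depends on a new graphical object, which we call a *bridge*. Write
$$\phi^2(I,J)=\sup\sum_{s,t}\rho(f_s,g_t)^2,$$
where the supremum is over batteries $f$ on $I$ and $g$ on $J$. This is Pearson's mean square contingency, the sum of the squared nonlinear canonical correlations (Lancaster 1958). For a finite table, $1+\phi^2=\sum p(a,b)^2/p(a)p(b)$. Suppose each $X$ in a set $F$ is allowed $q_X\ge2$ values, and the other variables are unrestricted. We prove four results.

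- If no bridge joins $I$ and $J$, then $\phi^2\le\prod_{X\in F}q_X-1$. If one does, the covariances of scores are unconstrained (Theorem 4.2).
- Suppose $F$ is binary and some trek joins $I$ and $J$. Tetrad differences are at most $1/2$ in absolute value if $F$ contains a choke point, and can equal $1$ otherwise (Theorem 4.3).
- For any number of sets, bridges act exactly like independent latent factors on the average correlations between batteries, in the limit of large batteries and for large enough fixed $q_X$ (Theorem 4.4).
- The growth rate of the best bound on $\phi^2$ encodes the recognition of limits of entropy functions. By a result of Yashfe (2025), it therefore cannot be determined exactly by any algorithm (Theorem 4.5).

The first and third results allow conditioning on a value of positive probability.

Section 2 contains the graph theory. In Section 3 we attach functions to the graph and prove three inequalities for them. In Section 4 we read these functions as probabilities and obtain the theorems. Section 5 comments on model search.

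## 2 Bridges and Choke Points in a Directed Acyclic Graph

We work in a finite directed acyclic graph with node set $V$, and we count each node among its own ancestors. A *trek* between $I$ and $J$ is a pair of directed paths with a common source: an $I$ side ending in $I$ and a $J$ side ending in $J$. Following Shafer, Kogan, and Spirtes, we call $X$ a *weak choke point* if it lies on every such trek. It is a *choke point* if it lies on the $I$ side of all of them or on the $J$ side of all of them.

Fix disjoint sets $F$ and $C$. Later, $F$ will be discrete and $C$ will be conditioned on. Nodes outside $F\cup C$ are *free*. For a set $B$, let $R(B)$ be the set of nodes from which a directed path made entirely of free nodes leads to $B$. The path may be a single node.

Fix also sets $I_1,\dots,I_k$, which may overlap. Let $A_j$ consist of the nodes of $F\cup C$ that are ancestors of $I_j\cup C$. The *$j$-cells* are the sets
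$$R(I_j)\qquad\text{and}\qquad R(\mathrm{pa}\,X),\quad X\in A_j,$$
where $\mathrm{pa}\,X$ is the set of parents of $X$. A set of free nodes is *$j$-connected* if, whenever it is split into two nonempty parts, some $j$-cell meets both.

For nonempty $S\subseteq\{1,\dots,k\}$, a *bridge for $S$* is a set $K$ of free nodes such that, for every $j\in S$,

1. $K$ meets $R(I_j)$, and
2. $K$ is $j$-connected.

Let $\Delta$ consist of the empty set and the sets $S$ that have a bridge. It is closed under taking subsets. When $k=2$ we write $I,J$ for $I_1,I_2$. We call $F$ a *strong choke set between $I$ and $J$ given $C$* if $\{1,2\}\notin\Delta$.

The first lemma gives a certificate that no bridge exists. Its pruning procedure is the one used for common connected components of several graphs (Gai et al. 2003).

**Lemma 2.1** *There is no bridge for $S$ if and only if the free nodes can be partitioned into layers $L_1,\dots,L_m$, each marked with an element of $S$, so that whenever $L_i$ is marked $j$,*

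*(a) $L_i$ is disjoint from $R(I_j)$, and*

*(b) no $j$-cell meets both $L_i$ and a later layer.*

*A bridge or such a partition can be found in polynomial time.*

*Proof.* Start with the set $K$ of all free nodes. A step for $j\in S$ keeps only the largest $j$-connected subset of $K$ containing $K\cap R(I_j)$, and keeps nothing if this intersection is empty. The step is well defined because $R(I_j)$ is a $j$-cell. The nodes removed, if any, form a layer marked $j$, and this layer satisfies (a) and (b). Cycle through $S$ until nothing changes. A nonempty remainder is a bridge, and an empty remainder gives the partition.

Conversely, suppose we have both a partition and a bridge $K$. Let $L_i$ be the first layer meeting $K$, and let $j$ be its mark. By (a), $K$ also meets a later layer. By (b), $K$ is not $j$-connected, a contradiction. ∎

**Lemma 2.2** *When $C$ is empty, $\{X\}$ is a strong choke set if and only if $X$ is a choke point.*

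*Proof.* A node of $R(I)\cap R(J)$ is a bridge by itself, and it is the source of a trek avoiding $X$. In that case both conditions fail. So assume the intersection is empty, which means that $X$ is a weak choke point. Put $P=R(\mathrm{pa}\,X)$ and consider two statements:

(i) $X$ is an ancestor of $J$, and $P$ meets $R(I)$.

(ii) $X$ is an ancestor of $I$, and $P$ meets $R(J)$.

Some trek has an $I$ side avoiding $X$ exactly when (i) holds, and some trek has a $J$ side avoiding $X$ exactly when (ii) holds. So $X$ fails to be a choke point exactly when both hold.

If both hold, a node of $P\cap R(I)$ and a node of $P\cap R(J)$ form a bridge. Conversely, a bridge has nodes inside and outside $R(I)$. Since it is $1$-connected, $X$ is an ancestor of $I$ and $P$ meets $R(I)$. The same is true for $J$, and (i) and (ii) follow. ∎

For larger sets, the condition differs from trek separation. Take exogenous nodes $U_1,U_2,U_3$, and let $X$, $Y$, $Z$ have parents $\{U_1,U_3\}$, $\{U_1,U_2\}$, $\{U_2,U_3\}$, respectively. Put $I=\{U_1,X\}$, $J=\{U_3,Y,Z\}$, and $F=\{X,Y,Z\}$. The layers $\{U_2\},\{U_1\},\{U_3\}$, marked $1,2,1$, show that $F$ is a strong choke set. Adding the edge $U_2\to X$ makes $\{U_1,U_2,U_3\}$ a bridge. Yet in both graphs, every trek has $X$ on its $I$ side or one of $Y,Z$ on its $J$ side.

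## 3 Product Structures

Attach a coordinate in $[0,1]$ to each free node, and write $e$ for a point of the resulting cube. A *$j$-product* is a product of nonnegative measurable factors, each depending only on the coordinates in one $j$-cell.

**Lemma 3.1** *Suppose $\{1,2\}\notin\Delta$, and take layers as in Lemma 2.1. For $j=1,2$, let $w_j$ be a $j$-product with bounded factors, and let $m_j$ be its integral over the coordinates in the layers marked $j$. Then*
$$\int_{m_1m_2>0}\frac{w_1w_2}{m_1m_2}\,de\le1.$$

*Proof.* By (b), a $j$-cell meets at most one layer marked $j$. If it meets such a layer $L_i$, its other nodes lie in earlier layers with the other mark. Let $u_i$ be the product of the factors of $w_j$ whose cells meet $L_i$, and put
$$\kappa_i=u_i\Big/\int u_i\,de_{L_i},$$
with $\kappa_i=0$ where the denominator vanishes. The remaining factors of $w_j$ cancel in $w_j/m_j$. So where $m_j>0$, the ratio $w_j/m_j$ is the product of the $\kappa_i$ over the layers marked $j$.

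The integrand is therefore $\kappa_1\cdots\kappa_m$. Each $\kappa_i$ depends only on $L_1,\dots,L_i$ and has integral at most one over $L_i$. Integrate from the last layer to the first. ∎

We write $D$ for Kullback–Leibler divergence, $H$ for entropy, and $\mathrm{MI}$ for mutual information. The chain rule gives a standard inequality: if $X$ and $Y$ are independent given $Z$ under $Q$, then
$$\mathrm{MI}_P(X;Y\mid Z)\le D(P\|Q).\tag{1}$$

**Lemma 3.2** *Let $\nu$ be a probability distribution on the cube. Suppose that for each $j\in S$ there is a distribution $\nu_j$, whose density is a $j$-product, with $D(\nu\|\nu_j)\le d$. Then the free nodes can be partitioned into blocks, each $j$-connected for all $j\in S$, such that the product $\pi$ of the block marginals of $\nu$ satisfies $D(\nu\|\pi)\le2^{|V|}d$.*

*Proof.* Start with one block, and let $t$ denote $D(\nu\|\pi)$ for the current partition. Initially $t=0$.

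If a block $K$ is not $j$-connected for some $j\in S$, split it into parts $K',K''$ such that no $j$-cell meets both. Under $\nu_j$ these parts are independent given the remaining coordinates $K^c$. By (1), the split increases $t$ by
$$\mathrm{MI}_\nu(K';K'')\le \mathrm{MI}_\nu(K';K^c)+\mathrm{MI}_\nu(K';K''\mid K^c)\le t+d.$$
There are fewer than $|V|$ splits. ∎

Call a symmetric $k\times k$ matrix $\Theta$ *admissible* if its entries lie in $[-1,1]$ and its principal submatrix on every member of $\Delta$ is positive semidefinite.

**Lemma 3.3** *Let $\pi$ be a product distribution on finitely many blocks. Suppose each $j\in S$ sees certain blocks, and the set of indices that see any one block belongs to $\Delta$. For $j\in S$, let $u_j$ be an $\mathbb R^n$-valued function of the blocks seen by $j$, with $|u_j|\le1$, and let $b_j$ be a real function of all the blocks, with $|b_j|\le\beta$. Suppose that*
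$$\int b_j^2\langle v,u_j\rangle^2\,d\pi\le 1/n\quad\text{for every unit vector }v.$$
*Then for every admissible $\Theta$,*
$$\sum_{j,l\in S}\Theta_{jl}\int b_jb_l\langle u_j,u_l\rangle\,d\pi\ge-\epsilon_n,$$
*where $\epsilon_n$ depends only on $n,k,\beta$ and tends to zero as $n\to\infty$.*

*Proof.* Let $E_j$ be conditional expectation given the blocks seen by $j$, and fix $\delta>0$. Replace $u_j$ by zero wherever $E_j(b_j^2)<\delta$. This changes $b_ju_j$ by at most $\sqrt\delta$ in $L^2$, and hence changes the sum by at most $2k^2\beta\sqrt\delta$. Afterwards $\int\langle v,u_j\rangle^2d\pi\le1/(\delta n)$ for unit $v$.

Define a self-adjoint operator $T$ on $L^2(\pi)^S$ by its entries
$$T_{jl}=\Theta_{jl}\,E_j\,b_jb_l\,E_l,$$
where $b_jb_l$ acts by multiplication. Let $u^t\in L^2(\pi)^S$ list the $t$-th coordinates of the $u_j$, and put $U=\sum_t u^t\otimes u^t$. Our sum is now $\mathrm{tr}(TU)$. The operator $U$ is positive and has the same nonzero eigenvalues as the Gram matrix of the $u^t$. Thus $\mathrm{tr}\,U\le k$ and $\|U\|\le k/(\delta n)$, so its Hilbert–Schmidt norm is at most $k/\sqrt{\delta n}$.

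For $B\subseteq S$, obtain $T_B$ from $T$ by setting the entries outside $B\times B$ to zero. All these operators have norm at most $k\beta^2$. For $B\in\Delta$, admissibility gives $T_B\ge0$.

Choose a polynomial $\psi$ with $\psi(0)=0$ that is within $\delta$ of $\min(x,0)$ for $|x|\le k\beta^2$. Expand $\psi(T)$ into multiples of the products $T_{j_0j_1}T_{j_1j_2}\cdots T_{j_{m-1}j_m}$, each placed in entry $(j_0,j_m)$. Let $W_B$ collect the terms with $\{j_0,\dots,j_m\}=B$. Then
$$\psi(T_B)=\sum_{B'\subseteq B}W_{B'}.$$

If $B\in\Delta$, then $\|\psi(T_{B'})\|\le\delta$ for all $B'\subseteq B$. Möbius inversion gives $\|W_B\|\le2^k\delta$.

If $B\notin\Delta$, no block is seen by all of $B$. Since the blocks are independent, $E_{j_0}\cdots E_{j_m}$ is then the unconditional expectation, and
$$|T_{j_0j_1}\cdots T_{j_{m-1}j_m}f|\le\beta^{2m}E_{j_0}\cdots E_{j_m}|f|=\beta^{2m}\int|f|\,d\pi.$$
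Such an operator has a kernel bounded by $\beta^{2m}$. So the Hilbert–Schmidt norm of $\sum_{B\notin\Delta}W_B$ is at most a constant $c(k,\beta,\delta)$.

Finally, $T\ge\psi(T)-\delta$, so
$$\mathrm{tr}(TU)\ge-k(1+4^k)\delta-\frac{k\,c(k,\beta,\delta)}{\sqrt{\delta n}}.$$
Let $n\to\infty$ and then $\delta\to0$. ∎

## 4 Application to Nonlinear Structural Models

We now take the nodes to be the variables of a recursive structural model in which those in $F$ have finitely many values. All probabilities and correlations are conditional on an event $C=c$ of positive probability, which we regard as part of the model. The set $C$ may be empty.

Let $e$ list the errors of the free variables. Let $z$ list values for $F\cup C$, with $z_C=c$. Hold the non-free variables at $z$ and compute the free variables from $e$. For $X\in F\cup C$, let $p_X(z,e)$ be the probability, over the error of $X$ and before conditioning, that the equation for $X$ then returns $z_X$. It depends on $e$ only through $R(\mathrm{pa}\,X)$, and on $z$ only through ancestors of $X$.

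The densities of $(z,e)$ and of $(z_{A_j},e)$ are, respectively,
$$w=\frac{\prod_{X\in F\cup C}p_X}{\Pr(C=c)}\qquad\text{and}\qquad w_j=\frac{\prod_{X\in A_j}p_X}{\Pr(C=c)}.$$
For fixed $z$, the function $w_j$ is a $j$-product, and $w\le w_j$. The variables in $I_j$ are functions of $z_{A_j}$ and $e_{R(I_j)}$.

We first show what a bridge can do. The construction extends an example with one equality test given by Finkelstein et al. (2021).

**Lemma 4.1** *Suppose there is a bridge for $S$. For every $m$, there is a model with finite-valued variables, binary on $F\cup C$, in which some random variable $Y$ takes at least $m$ values with positive probability and is a function of $I_j$ for each $j\in S$.*

*Proof.* Let $K$ be the bridge. Each node of $K$ draws a label uniformly from $\{1,\dots,m\}$. Each free variable records its own label, if it has one, and the values of all its parents. Say that a non-free node $X$ *passes* if the labels in $K\cap R(\mathrm{pa}\,X)$ all agree. Set $X=1$ if all its non-free ancestors pass, and $X=0$ otherwise.

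The values of any set $B$ determine the labels in $K\cap R(B)$. They also determine whether all non-free ancestors of $B$ pass. Indeed, a directed path from such an ancestor to $B$ has a last non-free node, which either belongs to $B$ or has its value recorded in $B$. Taking $B=\mathrm{pa}\,X$ shows inductively that $X$ is a function of its parents, as required.

Condition on all variables in $C$ being $1$, so that all non-free ancestors of $C$ pass. For $j\in S$, the variables in $I_j$ now determine whether the labels agree within every $j$-cell. Since $K$ is $j$-connected, this happens exactly when all labels agree. In that case $I_j$ also determines the common label, because $K$ meets $R(I_j)$.

Let $Y$ be the common label if there is one, and $0$ otherwise. Each of the $m$ unanimous labelings has positive probability and satisfies the conditioning event. ∎

**Theorem 4.2** *The following statements are equivalent.*

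1. *$F$ is a strong choke set between $I$ and $J$ given $C$.*
2. *In every model in which each $X\in F$ takes at most $q_X$ values,*
$$\phi^2(I,J)\le\prod_{X\in F}q_X-1.$$
3. *For some $n$, there is a positive definite $2n\times2n$ matrix that is not the covariance matrix of $n$ scores on $I$ and $n$ scores on $J$ in any model with $F$ binary.*

*Proof.* Assume 1, and take layers as in Lemma 2.1. Let $\xi_1$ consist of $z_{A_1}$ and the errors in the layers marked $2$. Let $\xi_2$ consist of $z_{A_2}$ and the errors in the layers marked $1$. By (a), scores on $I$ are functions of $\xi_1$, and scores on $J$ are functions of $\xi_2$.

The density of $\xi_j$ is the function $m_j$ of Lemma 3.1. The errors in $\xi_1$ and $\xi_2$ partition $e$, so the pair has a joint density $p\le\min(w_1,w_2)$. This density vanishes unless $z_{A_1}$ and $z_{A_2}$ agree on $A_1\cap A_2$, and at most $N=\prod q_X$ pairs agree.

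Let $r=p/(m_1m_2)$ be the density of the joint distribution with respect to the product of its marginals. In $L^2$ of that product, Lemma 3.1 gives
$$\|r\|^2=\sum\int\frac{p^2}{m_1m_2}\,de\le\sum\int\frac{w_1w_2}{m_1m_2}\,de\le N,$$
where the sums run over the agreeing pairs. For batteries $f$ and $g$, the functions $1$ and $f_sg_t$ are orthonormal in this space. Their inner products with $r$ are $1$ and $\rho(f_s,g_t)$. Bessel's inequality gives statement 2.

Assume 2, and take $n=2^{|F|+2}$. Two batteries of size $n$ cannot have $\rho(f_s,g_t)=\frac12$ for $s=t$ and $0$ otherwise. This gives 3.

If 1 fails, apply Lemma 4.1 with $m=2n+1$. The centered functions of $Y$ form a space of dimension at least $2n$, and each nonzero one is a score on both sets. So every positive definite matrix occurs, and 3 fails. ∎

For empty $F$, statement 2 asserts conditional independence. For disjoint $I,J,C$, the criterion is then d-separation, by the soundness and completeness of d-separation (Meek 1995). For one variable and empty $C$, Lemma 2.2 shows that a choke point with $q$ values gives $\phi^2\le q-1$, while a weak choke point that is not a choke point gives nothing. The bound in this special case is close to Pearl's (1995) instrumental inequality.

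The bound is attained, for example, when the variables in $F$ are independent and uniform and both $I$ and $J$ copy them.

We next return to individual tetrad differences. We use Theorem 2.3 of Shafer, Kogan, and Spirtes (1995): when $I$ and $J$ have no choke point, there are treks $\sigma,\tau$ between them such that $\tau$ avoids the $I$ side of $\sigma$, and $\sigma$ avoids the $J$ side of $\tau$.

**Theorem 4.3** *Suppose $C$ is empty, the variables in $F$ are binary, the others are unrestricted, and there is a trek between $I$ and $J$. If $F$ contains a choke point, then every tetrad difference of scores has absolute value at most $1/2$. If not, some model has a tetrad difference equal to $1$.*

*Proof.* A binary choke point gives $\phi^2\le1$, by Lemma 2.2 and Theorem 4.2. If either pair of scores is perfectly correlated, the tetrad difference is zero. Otherwise each standardized pair is obtained from a battery by a matrix with rows of unit length, and such a matrix has determinant at most one in absolute value. For batteries, the absolute tetrad difference is at most half the sum of the four squared correlations. This proves the first claim.

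Now suppose $F$ contains no choke point. Replace each node outside $F$ by two twins, joining all copies of $X$ to all copies of $Y$ whenever $X\to Y$, and put into $I$ and $J$ all copies of their members. The new graph has no choke point, since a trek can always avoid a given twin. A binary model on it gives a model on the old graph when twins are merged.

Take $\sigma$ and $\tau$ as above in the new graph. Start each at the last node common to its two sides, so that its sides share only the source. Place independent fair bits $a$ and $b$ at the sources of $\sigma$ and $\tau$, and copy them down the four sides.

The only possible conflict is between the $J$ side of $\sigma$ and the $I$ side of $\tau$. If these meet, their first common node is not a source. Let it compute $a+b$ modulo $2$, as in network coding (Ahlswede et al. 2000), and copy this sum down the rest of both paths. In either case, each of $I$ and $J$ determines both bits. Take $f_1=g_1=(-1)^a$ and $f_2=g_2=(-1)^b$. ∎

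The constant $1/2$ cannot be lowered. Consider $I\to X\to J$ with $X\leftarrow U\to J$. Let $I=(a_1,a_2)$ be independent fair signs, let $U$ be uniform on $\{1,2\}$, and put $X=a_U$ and $J=(U,X)$. The scores $f_i=a_i$ and $g_i=X\,\mathbf 1\{U=i\}$ have tetrad difference $1/2$.

We now turn to $k$ sets. Given a battery $f_{j1},\dots,f_{jn}$ on each $I_j$, define the *average correlation matrix* by
$$\Gamma_{jl}=\frac1n\sum_{t=1}^n\rho(f_{jt},f_{lt}).$$

**Theorem 4.4** *Fix $q\ge2^{2^k}$, and consider models in which each variable in $F$ takes at most $q$ values. For a $k\times k$ correlation matrix $\Gamma$, the following statements are equivalent.*

1. *$\Gamma=\sum_{S\in\Delta}\Gamma_S$, where each $\Gamma_S$ is positive semidefinite and vanishes outside $S\times S$.*
2. *For every $n$, $\Gamma$ is the average correlation matrix of batteries of size $n$ in some model.*
3. *$\Gamma$ is a limit of average correlation matrices, from possibly different models, whose battery sizes tend to infinity.*

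*The implication from 3 to 1 holds for every finite $q$.*

Statement 1 describes a linear factor model with independent factors, each loading only on a set of indices that has a bridge. When $F$ and $C$ are empty, $\Delta$ consists of the sets with a common ancestor, and the decomposition is that of Kela et al. (2020).

*Proof.* Assume 1. Run independent copies of the model of Lemma 4.1, one for each nonempty $S\in\Delta$, with $m=nk+1$. Let each variable list its values in all the copies. Variables in $F$ then take at most $2^{2^k}$ values, and the resulting variables $Y_S$ remain independent after conditioning.

Choose orthonormal centered functions $y_{S,t,i}$ of $Y_S$, for $t\le n$ and $i\le k$. Write $\Gamma_S$ as the Gram matrix of vectors $a_{S,j}\in\mathbb R^k$, with $a_{S,j}=0$ for $j\notin S$. The scores
$$f_{jt}=\sum_{S,i}a_{S,j,i}\,y_{S,t,i}$$
establish statement 2. Clearly 2 implies 3.

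Assume 3. The matrices of the form in statement 1 make up a closed convex cone, whose dual consists of the nonnegative multiples of admissible matrices. So we must prove $\sum\Theta_{jl}\Gamma_{jl}\ge0$ for admissible $\Theta$.

Consider one model with batteries of size $n$, and put $G_j=n^{-1/2}(f_{j1},\dots,f_{jn})$. The average correlations are $E\langle G_j,G_l\rangle$. Also $E|G_j|^2=1$, and $E\langle v,G_j\rangle^2=1/n$ for unit $v$. Fix $\varepsilon,\eta\in(0,1)$.

*Step 1: keep the batteries of comparable length.* Put $a=\max_j|G_j|$, so that $Ea^2\le k$. At each point with $a>0$, let $S=\{j:|G_j|\ge\varepsilon a\}$. Dropping the terms in which $j$ or $l$ is outside $S$ changes $E\sum\Theta_{jl}\langle G_j,G_l\rangle$ by at most $k^3\varepsilon$.

Divide the sample space into at most $2^kq^{|F|}$ pieces according to the values of $S$ and $z$. Fix one piece $\Omega$, viewed as a subset of the cube. Its contribution is
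$$Q=\int_\Omega\sum_{j,l\in S}\Theta_{jl}\langle G_j,G_l\rangle\,w\,de.$$
Put $\mu=\int_\Omega a^2w\,de\le k$. If $\mu\le\eta$, then $Q\ge-k^2\eta$. So suppose $\mu>\eta$.

*Step 2: pass to independent blocks.* Let $\nu$ have density $\mathbf 1_\Omega a^2w/\mu$. For $j\in S$, the function $|G_j|^2w_j$ is a $j$-product with integral at most one, and it dominates $\varepsilon^2\mathbf 1_\Omega a^2w$. Normalize it to a distribution $\nu_j$. Then $\nu\le\nu_j/(\varepsilon^2\eta)$, so Lemma 3.2 applies with $d=-\log(\varepsilon^2\eta)$.

Let $\pi$ be the resulting product distribution, and put $r=d\nu/d\pi$. We have $\int(\log r)_+\,d\nu\le2^{|V|}d+1$. Hence $\nu(r>\lambda)\le\eta$ for some $\lambda$ depending only on $\varepsilon,\eta,|V|$. Removing the set $\{r>\lambda\}$ from $\Omega$ changes $Q$ by at most $k^3\eta$.

*Step 3: apply Lemma 3.3.* Say that $j\in S$ sees the blocks that meet $R(I_j)$. A block is a bridge for the set of indices that see it, if there are any, so that set belongs to $\Delta$. Put
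$$u_j=\frac{G_j}{|G_j|},\qquad b_j=\mathbf 1_{\Omega\cap\{r\le\lambda\}}\sqrt{\mu r}\,\frac{|G_j|}{a},$$
with $u_j=0$ where $G_j=0$. What remains of $Q$ is exactly the sum in Lemma 3.3. The hypotheses hold with $\beta=\sqrt{k\lambda}$, because
$$\int b_j^2\langle v,u_j\rangle^2d\pi\le E\langle v,G_j\rangle^2=1/n.$$
Thus $Q\ge-k^3\eta-\epsilon_n$.

Adding the pieces, we obtain a bound that is uniform over models:
$$\sum_{j,l}\Theta_{jl}E\langle G_j,G_l\rangle\ge-k^3\varepsilon-2^kq^{|F|}(k^3\eta+\epsilon_n).$$
Let $n\to\infty$, and then let $\eta$ and $\varepsilon$ tend to zero. ∎

As an example, take three latent sources $U_1,U_2,U_3$, and let $I_j$ be one measured child of the two sources other than $U_j$. Add a variable $X$ with a bounded number of values, which is a child of all three sources and a parent of $I_1$. Now $U_1$ is an ancestor of all three measured variables, so the common-ancestor criterion gives no constraint.

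With $F=\{X\}$, however, there is no bridge for $\{1,2,3\}$. It would have to lie in $R(I_2)\cap R(I_3)=\{U_1\}$, which misses $R(I_1)$. Taking $\Theta$ with unit diagonal and other entries $\pm1$, we find that in the limit
$$|\Gamma_{12}|+|\Gamma_{13}|+|\Gamma_{23}|\le3/2.$$
The further edge $X\to I_2$ makes $\{U_1,U_2\}$ a bridge for all three indices, and then every correlation matrix occurs.

In a linear model, the largest rank of a cross-covariance matrix is the value of a maximum flow. We finally ask whether the largest $\phi^2$ has a similar description. Let $C$ be empty, and give each node an integer *exponent* $c_X\ge0$. Let $\Phi(q)$ be the supremum of $1+\phi^2(I,J)$ over models in which each $X$ takes at most $2q^{c_X}$ values, and put
$$\gamma=\limsup_{q\to\infty}\log_q\Phi(q).$$

A function $h$ on the nonempty subsets of $\{1,\dots,r\}$ is *almost entropic* if it is a limit of functions $S\mapsto H(Y_S)$, where $Y_1,\dots,Y_r$ are finite random variables and $Y_S=(Y_i)_{i\in S}$. These limits form a convex cone (Zhang and Yeung 1997). In a recent preprint, Yashfe (2025) proves that no algorithm decides whether an integer-valued $h$ is almost entropic. The following reduction is in the spirit of Chan and Grant's (2008) reduction to network coding.

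**Theorem 4.5** *Let $h$ be integer-valued, with $0\le h(S)\le s=h(\{1,\dots,r\})$ for all $S$. From $h$ one can construct a graph, sets $I$ and $J$, and exponents such that $\gamma\le s$, with equality if and only if $h$ is almost entropic. By Yashfe's theorem, it is therefore undecidable whether $\gamma$ equals a given integer.*

*Proof.* The *core* nodes are:

- $M$ and $M'$, with exponent $s$;
- $Y_i$ for each $i$, with exponent $h(\{i\})$;
- $Z_S$ and $T_S$ for each nonempty $S$, with exponents $h(S)$ and $s-h(S)$.

The *rules* are $Z_S\Rightarrow Y_i$ for $i\in S$, and $(Y_S,T_S)\Rightarrow M'$. Each rule has a *witness* node, with the same exponent as its conclusion. Core nodes and witnesses are exogenous.

The remaining nodes are *tests*, with exponent zero. For each core node $X\ne M$, form a sequence consisting of $M$, then the witnesses of the rules with conclusion $X$, and then $X$. Give each consecutive pair a common child, called an $I$-test. These pairs are the edges of a tree on the exogenous nodes.

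One $J$-test has all the core nodes as parents. Each rule has a further $J$-test, whose parents are its premises and its witness. Let $I$ consist of $M$ and the $I$-tests, and let $J$ consist of $M'$ and the $J$-tests. Since $I$ takes $O(q^s)$ values, $\gamma\le s$.

*Suppose $h$ is almost entropic.* Choose variables with rational probabilities whose entropies, in bits, are within $\varepsilon$ of $h$. For suitable large $m$, put $q=2^m$, and let $\Omega$ be the set of samples of length $m$ with exactly this empirical distribution.

Define the exogenous nodes as functions on $\Omega$. Both $M$ and $M'$ are the whole sample. The nodes $Y_i$ and $Z_S$ are its components indexed by $i$ and by $S$. The node $T_S$ numbers the sample among those with the same $Z_S$, and each witness equals its conclusion. The premises of every rule determine its conclusion.

By the standard bounds on type classes (Csiszár and Körner 2011, Chapter 2), $|\Omega|\ge q^{s-\varepsilon-o(1)}$, and each exogenous $X$ takes at most $q^{c_X+2\varepsilon}$ values. For each $X$ in turn, restrict $\Omega$ to the points carrying its $q^{c_X}$ most frequent values. This leaves $|\Omega|\ge q^{s-O(\varepsilon)}$.

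Now make the exogenous variables independent and uniform on their remaining ranges. Let a test equal $1$ when the values of its parents occur together at some point of $\Omega$. The $I$-tests all equal $1$ exactly when the whole configuration comes from one point of $\Omega$, and the same is true of the $J$-tests. On this event $M=M'$. So $I$ and $J$ have a common function with at least $|\Omega|$ values, and $\Phi(q)\ge|\Omega|$. Hence $\gamma=s$.

*Suppose $\gamma=s$.* Along a sequence of values of $q$, choose models with $1+\phi^2\ge q^{s-o(1)}$. Some fixed outcomes $\sigma$ of the $I$-tests and $\tau$ of the $J$-tests contribute at least $q^{s-o(1)}$ to Pearson's sum.

Let $x$ be a configuration of the exogenous variables, and let $u,v$ be its $M$ and $M'$ coordinates. Put $a(x)=\Pr(x\mid u,\sigma)$ and $b(x)=\Pr(x\mid v,\tau)$, taking these to be zero when undefined. Define
$$g(u,v)=\sum_{x:\,M=u,\,M'=v}\sqrt{a(x)b(x)},\qquad\Lambda=\sum_{u,v}g(u,v)^2.$$
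Since $\Pr(x,\sigma,\tau)\le\sqrt{\Pr(x,\sigma)\Pr(x,\tau)}$, we have $\Lambda\ge q^{s-o(1)}$.

Define three probability distributions:
$$P(x)=\frac{g(u,v)\sqrt{a(x)b(x)}}{\Lambda},\qquad Q_1(x)=P(u)a(x),\qquad Q_2(x)=P(v)b(x).$$
From now on, compute entropies under $P$, with logarithms to base $q$. Since $P(u,v)=g(u,v)^2/\Lambda$,
$$D(P\|Q_1)+D(P\|Q_2)=\mathrm{MI}(M;M')-\log\Lambda.$$
But $\mathrm{MI}(M;M')\le s+o(1)$. So both divergences are $o(1)$, and $\mathrm{MI}(M;M')\to s$.

Take a rule with premises $B$, witness $W$, and conclusion $X$. The distribution $Q_1$ factors over the tree, so it makes $X$ independent of $(M,B)$ given $W$. The distribution $Q_2$ factors over the parent sets of the $J$-tests, so it makes $W$ independent of $M$ given $B$. By (1),
$$\mathrm{MI}(M;X\mid B)\le\mathrm{MI}(M;W\mid B)+\mathrm{MI}(M;X\mid W,B)=o(1).\tag{2}$$

For the rule $(Y_S,T_S)\Rightarrow M'$, this gives
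$$s-o(1)\le\mathrm{MI}(M;Y_S,T_S)\le\mathrm{MI}(M;Y_S)+s-h(S)+o(1).$$
Hence $H(Y_S)\ge\mathrm{MI}(M;Y_S)\ge h(S)-o(1)$. Taking $S=\{i\}$ and using the bound on the range of $Y_i$, we get $H(Y_i\mid M)=o(1)$.

For the rule $Z_S\Rightarrow Y_i$, (2) now gives $H(Y_i\mid Z_S)=o(1)$. Therefore $H(Y_S)\le H(Z_S)+o(1)\le h(S)+o(1)$. The base-$q$ entropies thus converge to $h$, which is almost entropic because these limits form a cone.

Every almost entropic function satisfies $0\le h(S)\le s$, so this restriction does not affect undecidability. ∎

## 5 Conclusion

Shafer, Kogan, and Spirtes describe a search that compares the constraints a graph entails with those the data support. Our results supply such constraints when the equations are unknown but some variables, measured or latent, have a known number of values. Lemma 2.1 finds out whether there is a constraint between two sets. Theorem 4.2 then bounds Pearson's contingency for every table formed by grouping their values.

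Three limitations matter in practice. The models built from bridges use rare events, so stronger constraints may hold for bounded scores. Theorem 4.4 is asymptotic, and we have not given a useful rate. The bound of Theorem 4.2 need not be the best for a particular graph, and Theorem 4.5 shows that no flow computation gives the best one in general. A rate in Theorem 4.4 would be the next step toward a usable test for more than two sets.

## References

Ahlswede, R., Cai, N., Li, S.-Y. R., and Yeung, R. W. (2000). Network information flow. *IEEE Transactions on Information Theory* 46.

Chan, T., and Grant, A. (2008). Dualities between entropy functions and network codes. *IEEE Transactions on Information Theory* 54.

Chen, Z., Cai, R., Xie, F., et al. (2024). Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020.

Csiszár, I., and Körner, J. (2011). *Information Theory*, 2nd ed. Cambridge University Press.

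Danks, D., and Glymour, C. (2001). Linearity properties of Bayes nets with binary variables. *Uncertainty in Artificial Intelligence*.

Evans, R. J. (2012). Graphical methods for inequality constraints in marginalized DAGs. *IEEE Workshop on Machine Learning for Signal Processing*.

Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I., and Spekkens, R. W. (2021). Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *Uncertainty in Artificial Intelligence*.

Gai, A.-T., Habib, M., Paul, C., and Raffinot, M. (2003). Identifying common connected components of graphs. Technical report, LIRMM.

Kela, A., von Prillwitz, K., Åberg, J., Chaves, R., and Gross, D. (2020). Semidefinite tests for latent causal structures. *IEEE Transactions on Information Theory* 66.

Lancaster, H. O. (1958). The structure of bivariate distributions. *Annals of Mathematical Statistics* 29.

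Li, Z., Cai, R., Xie, F., et al. (2026). Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence*.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Uncertainty in Artificial Intelligence*.

Shafer, G., Kogan, A., and Spirtes, P. (1993). Generalization of the tetrad representation theorem. Technical report, Rutgers University.

Shafer, G., Kogan, A., and Spirtes, P. (1995). A generalization of the tetrad representation theorem. *Fifth International Workshop on Artificial Intelligence and Statistics*.

Spirtes, P. (2013). Calculation of entailed rank constraints in partially non-linear and cyclic models. *Uncertainty in Artificial Intelligence*.

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

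Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38.

Yashfe, G. (2025). On the recognition problem for limits of entropy polymatroids. arXiv preprint.

Zhang, Z., and Yeung, R. W. (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory* 43.
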